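# Proximal Inference Under a Cox Model Without Rare Events: Exponentially Narrow Bounds From Two External Control Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage proximal regression uses binary negative controls to carry placebo risk from external controls to a trial that has no placebo arm. Under a Cox model, it has relied on a rare-event approximation. We remove that approximation. We keep a location-shift model for the confounder and a log-linear model for the negative control outcome, and we leave the frailty distribution and baseline hazard unspecified. We assume that the conditional hazard ratio between the two levels of the negative control exposure is at most $e^B$. In general, neither this ratio nor the placebo risk is identified. Nevertheless, all placebo risks compatible with the data agree to within a log ratio of about $8\sqrt B\,e^{-\pi^2/B}$. This is below $5\times10^{-6}$ for hazard ratios up to 2, and about $10^{-3}$ for hazard ratios up to 3. The result comes from an explicit scale, computed from the two external survival curves, on which the Cox model is collapsible up to a small periodic term. The range of that term is sharp in the worst case, and the exponent $\pi^2$ cannot be improved. For discrete covariates, and when external follow-up reaches the target risk, we also give a confidence interval with finite-sample coverage for every frailty distribution, event rate and proxy strength.

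*Keywords:* active-controlled trials, frailty, negative controls, non-collapsibility, partial identification

## 1 Externally Controlled Prevention Trials

### 1.1 HPTN 083 and AMP as the motivating trials

HPTN 083 compared injectable cabotegravir with daily oral prophylaxis against HIV (Landovitz et al., 2021). Both arms were active, so the trial does not show what incidence would have been under placebo. The placebo arm of the AMP study (Corey et al., 2021) offers an external reference. Its participants, however, lived in different places and may have faced different levels of HIV exposure.

Song et al. (2026) addressed this with proximal inference. They used geographic region as a negative control exposure (NCE) and baseline sexually transmitted infection (STI) as a negative control outcome (NCO). Their estimates of one-year placebo incidence in HPTN 083 ranged from 4.3% to 5.5%, against 2.98% observed in AMP.

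### 1.2 Estimating placebo risk by two-stage regression

Both negative controls are binary, while local HIV exposure is continuous. The two-stage method of Song et al. (2026) copes with this through three models: a location shift for the confounder, a log-linear model for the NCO, and a Cox model for the event time. The NCO locates the primary trial relative to the two external regions. The log hazard is then extended linearly to that location.

The last step is approximate, because a Cox model does not remain a Cox model after averaging over an unmeasured variable. It is justified by assuming that the event is rare *at every value of the confounder*. Low overall incidence does not imply this, since infections may be concentrated in a small group at high risk. The assumption also excludes diseases in which most participants have an event.

### 1.3 Gaps in existing statistical methods

Bridge-function methods (Miao et al., 2018; Cui et al., 2024) have been adapted to censored outcomes (Ying et al., 2022; Brahma et al., 2026). They need proxies that are rich relative to the confounder. Regression-based methods (Liu et al., 2024) accept binary proxies, but for event times they use either additive hazards (Li et al., 2024) or the rare-event approximation. Two-stage instrumental variable analysis faces the same choice (Tchetgen Tchetgen et al., 2015). It has not been known how much a Cox model and a binary NCE determine when the approximation is dropped and nothing is put in its place.

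### 1.4 Review of identification in frailty models

Without the approximation, the external data follow a mixed proportional hazards model with a binary regressor. Elbers and Ridder (1982) proved that this model is identified if the frailty has a finite mean. Heckman and Singer (1984) gave another tail condition, and Kortram et al. (1995) gave a constructive proof based on iteration. Some such condition is necessary (Ridder, 1990; Abbring and Ridder, 2015). Liu (2026) studies related identified sets for individual hazards.

These positive results draw on the behavior of survival curves near time zero, and they are statistically fragile. Even with a Weibull baseline, the information is singular (Hahn, 1994) and optimal rates are slower than $n^{-1/2}$ (Ishwaran, 1996). The estimator of Horowitz (1999) needs a continuous regressor and moment conditions. Ridder and Woutersen (2003) restore regularity by restricting the baseline hazard near zero.

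### 1.5 Method development and main results

That literature concerns the hazard ratio, baseline hazard and frailty distribution. An externally controlled trial needs only a counterfactual survival probability, and we show that this behaves very differently. Our results assume the two-stage structure described above, with arbitrary frailty and a bound $e^B$ on one conditional hazard ratio.

1. The counterfactual risk is determined up to a relative error of order $\sqrt B e^{-\pi^2/B}$, with no condition on tails or event rates (Theorem 1).
2. When the observed hazards are proportional, we find the identified set exactly. This shows that the bounds behind Theorem 1 are sharp in the worst case and that some bound $B$ is necessary (Theorem 2).
3. For discrete covariates, and when external follow-up reaches the target risk, there is a confidence interval with finite-sample coverage. Under regularity conditions, its length is at most a multiple of the identification error plus a term of parametric order. The exponential term is unavoidable even if all frailty moments are assumed finite (Theorem 3).

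Two of our ingredients are classical. Making curves parallel by iterating the map between them leads to Abel's functional equation (see Levine, 1970). The logarithm of an exponential variable is almost uniform modulo a short period, a fact behind Benford's law for that distribution (Engel and Leuenberger, 2003). Similar tiny oscillations occur in branching processes (Karlin and McGregor, 1968; Biggins and Bingham, 1991). To our knowledge, the bounds and inference obtained here are new.

Section 2 gives the methods, Section 3 illustrates their size, and Section 4 discusses limitations. Proofs are in the Supplement.

## 2 Methods

### 2.1 Notation and setup

Let $R=1$ for the external controls and $R=0$ for the primary trial. Let $X$ be baseline covariates, $Z\in\{0,1\}$ the NCE, $W\in\{0,1\}$ the NCO, and $U$ a real-valued unmeasured confounder. Write $T^*(0)$ for the event time under placebo.

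We observe independent copies of $(R,X,Z,W)$. In the external study we also observe $T^*(0)$, censored at a time $C$ and at the end of follow-up $\tau$. The target is
$$\theta=P\{T^*(0)\le t\mid R=0\},\qquad 0<t\le\tau .$$
Both levels of $Z$ are assumed to occur externally at every value of $X$ found in the primary trial.

We work conditionally on $X$ and suppress it. Every parameter and distribution below, except the bound $B$, may depend on $X$ in any way.

**Assumption 1 (Negative controls).** $(Z,R)$ is independent of $(T^*(0),W)$ given $U$.

**Assumption 2 (Location shift).** $U=E(U\mid R,Z)+\epsilon$, with $\epsilon$ independent of $(R,Z)$.

**Assumption 3 (Outcome models).**

(a) $E(W\mid U)=\exp(\beta_{W0}+\beta_{Wu}U)$, with $\beta_{Wu}\ne0$.

(b) For $s\le\tau$,
$$P\{T^*(0)>s\mid U=u\}=E\exp\{-V_0\Lambda(s)e^{\beta_{Tu}u}\}.$$
Here $\Lambda$ is continuous and nondecreasing, with $\Lambda(0)=0<\Lambda(t)$. The variable $V_0\ge0$ is not identically zero and otherwise has any distribution.

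Taking $V_0=1$ gives the Cox model of Song et al. (2026). A general $V_0$ allows for omitted risk factors that are not confounders, including a nonsusceptible fraction. An exponential $V_0$ gives proportional odds.

**Assumption 4 (Censoring).** At each level of $Z$ in the external study, $C$ is independent of $T^*(0)$ and $P(C\ge\tau)>0$.

Call the external participants with $Z=0$ and $Z=1$ groups $0$ and $1$. Let group $*$ be the primary participants at one fixed level of $Z$. In group $g$, let $\eta_g$ be the mean of $U$, $\mu_g$ the mean of $W$, and $H_g$ the cumulative hazard of $T^*(0)$. Then $\theta$ is the average of $1-e^{-H_*(t)}$ over $(X,Z)$ in the primary trial.

**Assumption 5 (Bounded contrast).** The levels of $Z$ are labelled so that $b=\beta_{Tu}(\eta_1-\eta_0)$ satisfies $0<b\le B$, where $B$ is known.

Thus $e^b$ is the hazard ratio between two external participants who differ in $Z$ but share $X$, $\epsilon$ and $V_0$. We write $\mathcal M(B)$ for the models satisfying Assumptions 1–5.

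Let $V=V_0e^{\beta_{Tu}\epsilon}$, with independent factors, and let $\Psi(v)=-\log Ee^{-vV}$. Average Assumption 3 over $\epsilon$ and absorb $e^{\beta_{Tu}\eta_0}$ into $\Lambda$. This gives
$$H_0(s)=\Psi\{\Lambda(s)\},\qquad H_1(s)=\Psi\{\Lambda(s)e^{b}\},\qquad H_*(s)=\Psi\{\Lambda(s)e^{b\lambda}\},\tag{1}$$
where
$$\lambda=\frac{\eta_*-\eta_0}{\eta_1-\eta_0}=\frac{\log(\mu_*/\mu_0)}{\log(\mu_1/\mu_0)} .$$
The data identify $H_0$, $H_1$ and $\lambda$. The rare-event approximation treats $\Psi$ as linear, which yields $H_*=H_0^{1-\lambda}H_1^{\lambda}$. We leave $\Psi$, $\Lambda$ and $b$ unknown.

### 2.2 A proximal approach without rare events

#### 2.2.1 Identification through a collapsing scale

Put $\bar h=H_1(\tau)$. Define the observable map $K$ on $[0,\bar h]$ by $K\{H_1(s)\}=H_0(s)$, and write $K^j$ for its $j$th iterate. By (1),
$$K\{\Psi(v)\}=\Psi(e^{-b}v).$$
Each application of $K$ therefore lowers the conditional log hazard by one step of size $b$. Reaching $H_*$ from $H_0$ takes $\lambda$ steps in the other direction, and the difficulty is that $\lambda$ need not be an integer.

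For positive integers $m$ and $J$, define
$$A_{m,J}(h)=\sum_{j=0}^{J-1}\left\{1-e^{-mK^j(h)}\right\}.\tag{2}$$
The $j$th term is the probability of at least one event among $m$ people whose cumulative hazard has been lowered $j$ times from $h$. The sum is a smoothed count of the steps needed to make such an event unlikely.

Let $G$ be the logarithm of a unit exponential variable, and set
$$\varphi_\nu(u)=E\{\lfloor u+\nu-G/B\rfloor-\lfloor u-G/B\rfloor\},\qquad I_\nu(B)=\{\varphi_\nu(u):u\in\mathbb R\}.$$
Lemma S2 shows that $I_\nu(B)$ is a compact interval containing $\nu$ and contained in $[\nu-\delta(B),\nu+\delta(B)]$, where
$$\delta(B)=\sum_{k=1}^\infty\frac{4}{\sqrt{2kB\sinh(2\pi^2k/B)}}\ \sim\ \frac{4}{\sqrt B}\,e^{-\pi^2/B}\qquad(B\to0).\tag{3}$$

**Theorem 1 (Identification up to an exponentially small error).** *Suppose Assumptions 1–5 hold.*

*(a) Let $h'=\Psi(v)$ and $h=\Psi(ve^{b\nu})$ lie in $(0,\bar h]$. For all $m$ and $J$, the distance from $A_{m,J}(h)-A_{m,J}(h')$ to $I_\nu(B)$ is at most*
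$$(|\nu|+1)\left\{e^{-m\min(h,h')}+mK^J(\max(h,h'))\right\}.\tag{4}$$
*This remainder vanishes as $J\to\infty$ and then $m\to\infty$. In particular, if $H_*(t)\le\bar h$, then up to (4),*
$$\left|A_{m,J}\{H_*(t)\}-A_{m,J}\{H_0(t)\}-\lambda\right|\le\delta(B).$$

*(b) Any two models in $\mathcal M(B)$ with the same observed distribution satisfy*
$$|\log H_*(t)-\log\tilde H_*(t)|\le2B\delta(B),\qquad|\log\theta-\log\tilde\theta|\le2B\delta(B).$$
*This holds for every $\lambda$ and does not require $H_*(t)\le\bar h$.*

*(c) If $EV<\infty$, then for $h$ and $h'$ as in (a),*
$$\nu=\lim_{M\to\infty}\frac1{\log M}\sum_{m=1}^M\frac1m\lim_{J\to\infty}\{A_{m,J}(h)-A_{m,J}(h')\}.$$

Part (a) says that the second-stage linear relation holds, almost exactly, on the scale $A_{m,J}$. Part (c) shows that an average of the same scales is exact under a finite mean. Point identification in that case is due to Elbers and Ridder (1982). Parts (a) and (b) need no moment condition.

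To see why the error is so small, note that the first event among $m$ people again follows a frailty model. Its frailty is the sum of the $m$ individual frailties. The difference $A_{m,J}(h)-A_{m,J}(h')$ is then, up to (4), the expected number of integers in a randomly placed interval of length $\nu$.

That expectation would be exactly $\nu$ if the placement were uniform modulo one. The Cox model contributes an independent term $G/b$ to the placement, and this term alone is almost uniform modulo one. Adding an independent frailty term cannot make it less uniform. Taking $m$ large concentrates the calculation on cumulative hazards that are reached during follow-up.

The same scale can be applied to the NCO. This is useful because time to first STI is a natural NCO in these trials (Ashby et al., 2026), and STIs need not be rare.

**Corollary 1 (Time-to-event NCO).** *Replace Assumption 3(a) by a model of the form 3(b) for an event time $W$, with its own parameters and a contrast $0<b_W\le B_W$. Suppose $W$ is unaffected by treatment and is independently censored in both studies, with follow-up through $\tau$. Mark its quantities with a superscript $W$. If $H_*(t)\le H_1(\tau)$ and $H^W_*(t)\le H^W_1(\tau)$, then*
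$$A_{m,J}\{H_*(t)\}-A_{m,J}\{H_0(t)\}\qquad\text{and}\qquad A^W_{m,J}\{H^W_*(t)\}-A^W_{m,J}\{H^W_0(t)\}$$
*differ by at most $\delta(B)+\delta(B_W)$ plus the two remainders (4).*

This follows from Theorem 1(a), since both differences approximate the same $\lambda$.

#### 2.2.2 Sharpness

For $1<r<e^B$, define
$$\Psi_{r}(v)=\sum_{j\in\mathbb Z}r^{-j}\left\{1-\exp(-ve^{jB})\right\}.$$
This is the Laplace exponent of a semistable distribution (Sato, 1999), and it satisfies $\Psi_r(e^Bv)=r\Psi_r(v)$.

**Theorem 2 (Exact identified set under observed proportional hazards).** *Suppose Assumptions 1–5 hold and $H_1=rH_0$ on $[0,\tau]$, with $1<r<e^B$.*

*(a) The identified set for $H_*(t)/H_0(t)$ in $\mathcal M(B)$ is the interval*
$$\mathcal S_r=\left\{\Psi_r(ve^{B\lambda})/\Psi_r(v):v>0\right\}.$$

*(b) As $r\downarrow1$, the interval $\log\mathcal S_r/\log r$ converges to $I_\lambda(B)$. Consequently, no smaller closed interval can replace $I_\lambda(B)$ in Theorem 1(a).*

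*(c) If $r=e^{B/2}$, $B\le3$ and $\lambda$ is not an integer, the length of $\log\mathcal S_r$ exceeds*
$$\frac{|\sin\pi\lambda|}{30}\,Be^{-\pi^2/B}.\tag{5}$$

*(d) For fixed $r$, as $B\to\infty$, the endpoints of $\mathcal S_r$ tend to $r^{\lfloor\lambda\rfloor}$ and $r^{\lceil\lambda\rceil}$.*

Part (c) matches the exponent in Theorem 1(b). The two bounds differ by a factor of order $\sqrt B$. Part (d) shows that, without a bound on $b$, one may learn no more than what integer iteration of $K$ already gives.

There is also a positive consequence for the existing method. If the observed hazards are proportional, the model with no frailty is compatible with the data. By Theorem 1(b), $H_0^{1-\lambda}H_1^\lambda$ is then correct to within a log ratio of $2B\delta(B)$, however common the event. Unlike conditional rarity, this proportionality can be examined in the external data.

#### 2.2.3 Finite-sample inference

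Now let $X$ be discrete, and fix one stratum and one primary group. Take bands $0\le\underline H_z\le\overline H_z$ on $[0,\tau]$ for $z=0,1$, and an interval $[\underline\lambda,\overline\lambda]$. Let $\mathcal E$ be the event that all three cover their targets. Supplement S2 gives explicit choices with $P(\mathcal E)\ge1-\alpha$ at every sample size.

For $h\ge0$, define
$$K^+(h)=\inf\{\overline H_0(s):s=\tau\text{ or }\underline H_1(s)\ge h\},$$
$$K^-(h)=\sup\{\underline H_0(s):s=0\text{ or }\overline H_1(s)\le h\}.$$
Let $A^\pm_{m,J}$ be (2) with $K^\pm$ in place of $K$. With $\lambda^\dagger=\max(|\underline\lambda|,|\overline\lambda|)$, put
$$e_{m,J}=\delta(B)+(\lambda^\dagger+1)\left[\exp\{-me^{-B\lambda^\dagger}\underline H_0(t)\}+m(K^+)^J\{\overline H_1(\tau)\}\right].$$
The confidence interval $\mathcal C$ consists of all $h\in(0,\overline H_1(\tau)]$ such that, for every $m$ and $J$,
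$$A^+_{m,J}(h)-A^-_{m,J}\{\underline H_0(t)\}\ge\underline\lambda-e_{m,J},\qquad A^-_{m,J}(h)-A^+_{m,J}\{\overline H_0(t)\}\le\overline\lambda+e_{m,J}.\tag{6}$$
If any input is unbounded, we set $\mathcal C=(0,\infty)$. Checking only finitely many pairs $(m,J)$, even pairs chosen from the data, preserves coverage. We measure length by $|\mathcal C|=\log(\sup\mathcal C/\inf\mathcal C)$.

**Theorem 3 (Coverage and length).** *Suppose Assumptions 1–5 hold and $H_*(t)\le\bar h$.*

*(a) On $\mathcal E$, we have $H_*(t)\in\mathcal C$.*

*(b) Suppose also that $B\le3$ and that, for some $c\in(0,1)$,*
$$b\ge cB,\qquad B|\lambda|\le1/c,\qquad H_0(t)\ge c\bar h,\qquad\bar h\le1/c,$$
$$v\Psi'(v)\ge c\Psi(v)\quad\text{for }0<v\le e^b\Lambda(\tau).$$
*There is a constant $C_0$, depending only on $c$, with the following property. On $\mathcal E$, if the bands have width at most $\rho\bar h$, if $\overline\lambda-\underline\lambda\le w$, and if $\rho B^{-4}+w\le1/C_0$, then*
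$$|\mathcal C|\le6B\delta(B)+C_0(\rho B^{-3}+Bw).$$

*(c) Let $B\le3$. Let $P_0$ be a model with $V=1$, linear $H_0$, $H_1=e^{B/2}H_0$ and $e^{B|\lambda|}H_0(t)<\bar h$, in which $W$ and $C$ are jointly independent of $T^*(0)$ within groups. Consider any confidence set with coverage $1-\alpha$ over those models in $\mathcal M(B)$ for which $H_*(t)\le\bar h$ and all moments of $V$ are finite. At every sample size, its length is at least (5) with $P_0$-probability at least $1-2\alpha$.*

The condition on $\Psi$ in (b) limits how far frailty attenuates the observed effect. Every frailty with a finite mean satisfies it for some $c$, as do the positive stable frailties. It is not needed for coverage.

Under the conditions in Supplement S2, $\rho=O_p\{(n\bar h)^{-1/2}\}$ and $w=O_p(n^{-1/2})$, where $n$ is the group size. The quantity $n\bar h$ is of the order of the expected number of external events. Precision therefore improves at the parametric rate in the number of events until it reaches the exponentially small floor. By (c), assuming finite moments does not remove that floor for uniformly valid inference, although it restores point identification.

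The condition $H_*(t)\le\bar h$ is automatic when $\lambda\le1$. Whether or not it holds, $\min\{\inf\mathcal C,\underline H_1(\tau)\}$ is a valid lower limit, and a lower limit is what a claim of efficacy requires. If the ordering in Assumption 5 is unknown, the union of the intervals for the two labellings is valid.

Limits for $\theta$ follow by combining these intervals with binomial limits for the stratum proportions, using a Bonferroni correction. With very weak proxies the interval may be uninformative. Smucler et al. (2025) show that this is unavoidable in bridge-function models.

## 3 Case Study: Implications for HIV Prevention Trials

Table 1 evaluates the bound in Theorem 1(b). If the conditional hazard ratio between regions is at most 3, the ambiguity left by an arbitrary frailty is about one tenth of one percent of the placebo risk.

**Table 1.** Worst-case identification error, rounded upward.

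| Bound $e^B$ on the hazard ratio | $\delta(B)$ | Bound $2B\delta(B)$ on the log ratio of compatible risks |
|---|---|---|
| 2 | $3.2\times10^{-6}$ | $4.4\times10^{-6}$ |
| 3 | $4.8\times10^{-4}$ | $1.1\times10^{-3}$ |
| 5 | $6.9\times10^{-3}$ | $2.3\times10^{-2}$ |
| 10 | $3.7\times10^{-2}$ | $0.17$ |

The rare-event approximation can have a much larger error at incidence levels like those in AMP. Consider a hypothetical population in which $V=1$ for 5% of participants and $V=0$ for the rest. Let $\Lambda(s)=0.7s$, $e^b=2$, $\lambda=1.5$ and $\tau=1.5$ years.

The one-year risks in the two external groups are 2.52% and 3.77%, so the event looks rare. The formula $H_0^{1-\lambda}H_1^\lambda$ gives a placebo risk of 4.60%, whereas the true risk is 4.31%. The error overstates efficacy. By Theorem 1(b), every model in $\mathcal M(\log2)$ that reproduces the two external curves and $\lambda$ gives 4.31% to the digits shown.

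These are population calculations. We have not reanalyzed the trial data, and with an external arm as small as AMP's, sampling error would dominate.

## 4 Discussion

Non-collapsibility prevents identification of the conditional hazard ratio in this model. With a moderate bound on that ratio, it has almost no effect on what can be known about counterfactual survival. Table 2 compares the resulting approach with the existing one. Taking $R=1$ to mean "untreated" gives the same results for the counterfactual survival of treated participants in an observational study.

**Table 2.** Comparison of the two approaches.

| | Two-stage regression of Song et al. (2026) | Present approach |
|---|---|---|
| Shared assumptions | Negative controls, location shift, independent censoring | Same |
| Event-time model | Cox given $U$ and $X$ | Cox given $U$, $X$ and an arbitrary frailty |
| Further assumption | Event rare at every value of $U$ | Conditional hazard ratio at most $e^B$ |
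| Approximation error | Not quantified | Log ratio at most $2B\delta(B)$ |
| Inference | Asymptotic | Finite-sample, if follow-up reaches the target risk |
| Limitation | Does not cover common events | Conservative; does not pool strata |

Several restrictions remain. The location shift and the multiplicative effect of $U$ are substantive assumptions, and our bounds do not protect against their failure. The bound $B$ must come from subject knowledge, because Lemma S1 shows that the data never bound $b$ from above.

The lower bounds concern $\mathcal M(B)$, where $V_0$ is unrestricted. Narrower models can be point identified, as in Theorem 1(c). We have not optimized the powers of $B$ in Theorem 3(b), and the interval may be wide in small samples. Sharper intervals that pool information across strata would be useful in practice.

# SUPPLEMENTARY MATERIAL

## S1 Technical Proofs

### S1.1 Preliminary lemmas

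The function $\Psi$ is strictly increasing, concave and real analytic on $(0,\infty)$, with $\Psi(0+)=0$. Concavity gives $v\Psi'(v)\le\Psi(v)$, and hence
$$|\log\Psi(v)-\log\Psi(v')|\le|\log v-\log v'|.\tag{S1}$$

The first lemma is the known stable-frailty ambiguity (Hougaard, 1986; Ridder, 1990).

**Lemma S1.** *If (1) holds with contrast $b\le B$, it also holds with contrast $B$ and the same $H_0$, $H_1$ and $H_*$. The number of steps $\nu$ between two values of $\Psi$ is unchanged.*

*Proof.* Put $a=b/B$. Let $S$ be independent of $V$, with $Ee^{-vS}=\exp(-v^a)$. The frailty $V^{1/a}S$ has Laplace exponent $\tilde\Psi(v)=\Psi(v^a)$. Therefore $\tilde\Psi(v^{1/a}e^{B\nu})=\Psi(ve^{b\nu})$ for all $v$ and $\nu$. Replace $\Lambda$ by $\Lambda^{1/a}$. ∎

**Lemma S2.** *We have $\varphi_\nu(u)=\nu+p(u+\nu)-p(u)$, where $p$ is smooth, has period one, and satisfies $|p|\le\delta(B)/2$. The function $\delta$ is increasing.*

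*Proof.* Let $p(u)=E\{1/2-\operatorname{frac}(u-G/B)\}$. The stated identity follows from $\lfloor y\rfloor=y-\operatorname{frac}(y)$.

The function $1/2-\operatorname{frac}(y)$ has mean zero and Fourier coefficients $1/(2\pi ik)$ for $k\neq0$. Also $Ee^{i\xi G}=\Gamma(1+i\xi)$. Thus
$$p(u)=\sum_{k\ne0}\frac{\Gamma(1-2\pi ik/B)}{2\pi ik}\,e^{2\pi iku}.$$
Now $|\Gamma(1+i\xi)|^2=\pi\xi/\sinh(\pi\xi)$, which decreases exponentially in $|\xi|$. So $p$ is smooth, and
$$2|p|\le\sum_{k\ge1}\frac{2}{\pi k}\,|\Gamma(1+2\pi ik/B)|=\delta(B).$$
Each term of this series increases with $B$. ∎

Since $\varphi_\nu$ is continuous and periodic with mean $\nu$, the properties of $I_\nu(B)$ stated before (3) follow.

### S1.2 Proof of Theorem 1

*Part (a).* By Lemma S1, we may take $b=B$. Since $\varphi_{-\nu}(u+\nu)=-\varphi_\nu(u)$, exchanging $h$ and $h'$ reduces the claim to $\nu\ge0$. Write $v=e^{Bu}$.

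Let $V^{(m)}$ be the sum of $m$ independent copies of $V$, independent of $G$. Set $\Xi=(G-\log V^{(m)})/B$, with $\Xi=\infty$ when $V^{(m)}=0$. For every real $y$,
$$P(\Xi\le y)=1-E\exp(-e^{By}V^{(m)})=1-\exp\{-m\Psi(e^{By})\}.$$
Because $K^j(h')=\Psi(e^{B(u-j)})$ and $K^j(h)=\Psi(e^{B(u+\nu-j)})$, it follows that
$$A_{m,J}(h)-A_{m,J}(h')=\sum_{j=0}^{J-1}P(u-j<\Xi\le u+\nu-j)=EQ_J.$$
Here $Q_J$ is the number of integers $j\in\{0,\dots,J-1\}$ in the interval $(u-\Xi,\,u+\nu-\Xi]$.

Let $Q$ count all integers in this interval when $\Xi<\infty$, and put $Q=\nu$ otherwise. On $\{V^{(m)}>0\}$,
$$E(Q\mid V^{(m)})=\varphi_\nu\left(u+B^{-1}\log V^{(m)}\right).\tag{S2}$$
As $I_\nu(B)$ is an interval containing $\nu$, we obtain $EQ\in I_\nu(B)$.

Both $Q$ and $Q_J$ lie in $[0,\nu+1]$. They can differ only if $\Xi>u$ or $\Xi\le u+\nu-J$. These two events have probabilities $e^{-mh'}$ and $1-e^{-mK^J(h)}\le mK^J(h)$, which proves (4). Finally, $K^J(h)=\Psi(ve^{B(\nu-J)})\to0$ as $J\to\infty$.

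*Part (b).* The two models share $H_0$, $H_1$, $\lambda$, $K$ and $A_{m,J}$. Represent both with contrast $B$, using exponents $\Psi$ and $\tilde\Psi$. On the half-line where $\tilde\Psi(e^{Bu})<\bar h$, define $\omega(u)$ by
$$\tilde\Psi(e^{Bu})=\Psi(e^{B\omega(u)}).\tag{S3}$$
The function $\omega$ is real analytic, since $\Psi'>0$. Applying $K$ to (S3) gives $\omega(u-1)=\omega(u)-1$.

Apply part (a) in each model to the same two cumulative hazards. Letting $J\to\infty$ and then $m\to\infty$ gives
$$|\omega(u+\nu)-\omega(u)-\nu|\le2\delta(B)\tag{S4}$$
whenever both arguments are in the half-line.

The periodic function $\omega(u)-u$ extends analytically to $\mathbb R$, and (S4) continues to hold. Identity (S3) also continues to hold, because both of its sides are analytic.

Choose $u_0$ with $\tilde\Psi(e^{Bu_0})=H_0(t)$. Then
$$\tilde H_*(t)=\Psi(e^{B\omega(u_0+\lambda)}),\qquad H_*(t)=\Psi(e^{B\{\omega(u_0)+\lambda\}}).$$
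The first claim follows from (S1) and (S4). The function $h\mapsto1-e^{-h}$ also satisfies (S1), and a uniform bound on ratios is preserved by averaging over $(X,Z)$. This gives the claim for $\theta$.

*Part (c).* Again take $\nu\ge0$. Repeat the argument for (a) with $B$ set equal to the actual contrast $b$, so that $V$ keeps its finite mean. The limit in $J$ exists by monotone convergence; call it $D_m$. We have $D_m=EQ+o(1)$ as $m\to\infty$.

By the strong law, $\log V^{(m)}-\log m\to\log EV$ almost surely. Equation (S2) and bounded convergence give
$$D_m=\nu+f(\log m)+o(1),$$
where $f$ is smooth and periodic with mean zero. The result follows from
$$\sum_{m\le M}\frac{f(\log m)}{m}=\int_0^{\log M}f(y)\,dy+O(1)=O(1).\qquad∎$$

### S1.3 Proof of Theorem 2

*Part (a): every value is attained.* The series $\Psi_r$ converges because $1<r<e^B$. It increases continuously from $0$ to $\infty$. For $\kappa>0$, the function $\kappa\Psi_r$ is the Laplace exponent of
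$$V=\sum_{j\in\mathbb Z}e^{jB}N_j,$$
where the $N_j$ are independent Poisson variables with means $\kappa r^{-j}$.

Take $\Lambda=(\kappa\Psi_r)^{-1}\circ H_0$ and $b=B$. Then (1) reproduces $H_0$ and $H_1=rH_0$, and
$$H_*(t)/H_0(t)=\Psi_r\{\Lambda(t)e^{B\lambda}\}/\Psi_r\{\Lambda(t)\}.$$
As $\kappa$ varies, $\Lambda(t)$ takes every positive value.

To complete the model, put $\epsilon=0$, $V_0=V$ and $\beta_{Tu}=B$. Let $U$ equal $0$, $1$ and $\lambda$ in groups $0$, $1$ and $*$, treating any other primary group in the same way. In the external groups, leave the joint law of $W$, $C$ and the event time up to $\tau$ unchanged.

At each remaining value of $U$, use any joint law of $(T^*(0),W)$ with the required margins. Assumption 3(a) holds by the definition of $\lambda$. All the other assumptions hold by construction, and the observed distribution is unchanged.

*Part (a): no other value is attained.* Take any compatible model, represented with contrast $B$. Then $\Psi(e^Bv)=r\Psi(v)$ for $v\le\Lambda(\tau)$, and so for all $v$ by analyticity. Hence
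$$\Psi(v)=\lim_{k\to\infty}r^k\left\{1-E\exp(-e^{-kB}vV)\right\}.$$
Each function on the right is a Bernstein function, and finite pointwise limits of Bernstein functions are Bernstein. A Bernstein function vanishing at zero has a unique representation
$$\Psi(v)=dv+\int_0^\infty(1-e^{-vy})\,\Pi(dy),$$
with $d\ge0$ and $\Pi$ a nonnegative measure (Schilling et al., 2012, Chapter 3).

Uniqueness and the scaling relation give $de^B=rd$, so $d=0$. They also give $\Pi(e^BF)=r^{-1}\Pi(F)$ for Borel sets $F$. Splitting the integral into the intervals $e^{jB}[1,e^B)$ yields
$$\Psi(v)=\int_{[1,e^B)}\Psi_r(vy)\,\Pi(dy).$$
Thus $\Psi(ve^{B\lambda})/\Psi(v)$ is a weighted average of elements of $\mathcal S_r$. That set is a compact interval, being the range of a continuous function that is periodic in $\log v$. The average therefore belongs to it.

*Part (b).* Put $v=e^{Bu}$ with $0\le u\le1$. As $r\downarrow1$, the difference $\Psi_r(v)-\sum_{j\ge0}r^{-j}$ stays uniformly bounded. Hence $(\log r)\Psi_r(v)\to1$ uniformly. By dominated convergence, also uniformly in $u$,
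$$\Psi_r(ve^{B\lambda})-\Psi_r(v)\to\sum_{j\in\mathbb Z}\left\{\exp(-e^{B(u+j)})-\exp(-e^{B(u+\lambda+j)})\right\}=\varphi_\lambda(u).$$
It follows that
$$\frac{\log\{\Psi_r(ve^{B\lambda})/\Psi_r(v)\}}{\log r}\to\varphi_\lambda(u)$$
uniformly, which proves the stated convergence.

For the consequence, take $H_0$ linear and $t$ small enough that $e^{B|\lambda|}H_0(t)\le H_0(\tau)$. Every compatible model then has $H_*(t)\le\bar h$.

The same external curves also arise with no frailty and contrast $\log r$. Apply Theorem 1(a) to that representation. Up to a vanishing remainder, $A_{m,J}\{H_*(t)\}-A_{m,J}\{H_0(t)\}$ is within $\delta(\log r)$ of $\log\{H_*(t)/H_0(t)\}/\log r$. Since $\delta(\log r)\to0$, every point of $I_\lambda(B)$ is approached.

*Part (c).* With $r=e^{B/2}$, the function
$$q(y)=e^{-y/2}\Psi_r(e^y)=\sum_{j\in\mathbb Z}e^{-(y+jB)/2}\{1-\exp(-e^{y+jB})\}$$
has period $B$. Its Fourier coefficients are
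$$q_k=\frac1B\int_0^\infty v^{-3/2-2\pi ik/B}(1-e^{-v})\,dv=-\frac1B\,\Gamma\!\left(-\tfrac12-\tfrac{2\pi ik}{B}\right).$$
Using $|\Gamma(1/2+i\xi)|^2=\pi/\cosh(\pi\xi)$ and the recurrence for $\Gamma$, we find
$$\frac{|q_1|}{q_0}=\left\{\cosh(2\pi^2/B)\,(1+16\pi^2/B^2)\right\}^{-1/2}\ge\frac{Be^{-\pi^2/B}}{\sqrt{B^2+16\pi^2}}.$$

Since $\Psi_r$ is increasing, $q(y')\ge e^{-B/2}q(y)$ for $y\le y'\le y+B$. Thus $\max q\le e^{B/2}q_0$. The first Fourier coefficient of $q(\cdot+B\lambda)-q$ has modulus $2|q_1\sin\pi\lambda|$. Therefore
$$\max_y|\log q(y+B\lambda)-\log q(y)|\ge2e^{-B/2}\,|\sin\pi\lambda|\,\frac{|q_1|}{q_0}.$$
The difference inside the absolute value has mean zero, so its range is at least this long. That range is a translate of $\log\mathcal S_r$. For $B\le3$, we have $2e^{-B/2}/\sqrt{B^2+16\pi^2}>1/30$, which proves (5).

*Part (d).* Monotonicity and the scaling relation give $\mathcal S_r\subset[r^{\lfloor\lambda\rfloor},r^{\lceil\lambda\rceil}]$. For non-integer $u$, dominated convergence gives
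$$\Psi_r(e^{Bu})\to\sum_{j>-u}r^{-j}=\frac{r^{\lfloor u\rfloor+1}}{r-1}\qquad(B\to\infty).$$
When $u+\lambda$ is also a non-integer, the ratio defining $\mathcal S_r$ therefore tends to $r^{\lfloor u+\lambda\rfloor-\lfloor u\rfloor}$. Suitable choices of $u$ give both endpoints. ∎

### S1.4 Proof of Theorem 3

Extend $K$ by setting $K(h)=H_0(\tau)$ for $h>\bar h$, and extend $A_{m,J}$ through (2). The functions $K$ and $K^\pm$ are nondecreasing, and $A_{m,J}$ is strictly increasing.

*Part (a).* On $\mathcal E$, the definitions give $K^-\le K\le K^+$. By monotonicity the same order holds for their iterates, so $A^-_{m,J}\le A_{m,J}\le A^+_{m,J}$.

By (S1), $\min\{H_0(t),H_*(t)\}\ge e^{-B\lambda^\dagger}\underline H_0(t)$. The maximum of the same two values is at most $\overline H_1(\tau)$. Theorem 1(a) now gives
$$\left|A_{m,J}\{H_*(t)\}-A_{m,J}\{H_0(t)\}-\lambda\right|\le e_{m,J}$$
for every $m$ and $J$. Hence $h=H_*(t)$ satisfies (6).

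*Part (b).* Throughout, $C_1$ denotes a constant that depends only on $c$ and may change from line to line. Write $\delta=\delta(B)$.

*Step 1: stability of the iterates.* Let $k(v)=v\Psi'(v)/\Psi(v)$, which lies in $[c,1]$ on the relevant range. For $h=\Psi(v)<\bar h$,
$$\frac{K^j(h)}{h}\le e^{-cbj},\qquad(K^j)'(h)=\frac{K^j(h)}{h}\,\frac{k(ve^{-jb})}{k(v)}\le\frac{e^{-cbj}}{c}.$$
Since $b\ge cB$, the Lipschitz constants of $K^0,K^1,\dots$ on $[0,\infty)$ sum to at most $C_1/B$.

In the definition of $K^+$, choose $s$ with $H_1(s)=h+\rho\bar h$, or $s=\tau$ if there is none. In the definition of $K^-$, choose $s$ with $H_1(s)=\min(h-\rho\bar h,\bar h)$, or $s=0$ if $h\le\rho\bar h$. These choices give
$$K^+(h)\le K(h+\rho\bar h)+\rho\bar h,\qquad K^-(h)\ge K\{(h-\rho\bar h)_+\}-\rho\bar h.$$
So $\sup|K^\pm-K|\le C_1\rho\bar h$. Replacing one factor of the composition at a time yields
$$\sup_{j,h}|(K^\pm)^j(h)-K^j(h)|\le C_1\rho\bar h/B.\tag{S5}$$

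*Step 2: choice of $m$ and $J$.* Put $h_{\rm lo}=e^{-B(|\lambda|+1)}H_0(t)/2$, so that $h_{\rm lo}\ge\bar h/C_1$. We have $|\lambda|+2\le C_1/B$ and, by (3), $\delta\ge2e^{-\pi^2/B}$. We can therefore choose $m\le C_1/(B\bar h)$, and then $J\le C_1/B^2$, such that
$$(|\lambda|+2)\left\{e^{-mh_{\rm lo}}+mK^J(\bar h)\right\}\le\delta/2.\tag{S6}$$
Write $A=A_{m,J}$. By (S5), $\sup|A^\pm_{m,J}-A|\le C_1\rho B^{-4}$. Since $A$ has Lipschitz constant at most $C_1m/B$, replacing $H_0(t)$ by either band limit changes $A$ by at most $C_1\rho B^{-2}$.

If $C_0$ is large enough, then $\underline H_0(t)\ge H_0(t)/2$ and $\lambda^\dagger\le|\lambda|+1$. Equations (S5) and (S6) then give $e_{m,J}\le3\delta/2+C_1\rho B^{-3}$. Consequently every $h\in\mathcal C$ satisfies
$$|A(h)-A\{H_0(t)\}-\lambda|\le3\delta/2+\zeta,\qquad\zeta=C_1(\rho B^{-4}+w).\tag{S7}$$

*Step 3: return to the hazard scale.* Put $h(\nu)=\Psi\{\Lambda(t)e^{b\nu}\}$ and $d=3\delta+\zeta$. Since $\delta\le\delta(3)<0.09$, we have $d\le1$ when $C_0$ is large. By Theorem 1(a) and (S6),
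$$|A\{h(\nu)\}-A\{H_0(t)\}-\nu|\le3\delta/2$$
whenever $|\nu-\lambda|\le1$ and $h(\nu)\le\bar h$.

Because $A$ is strictly increasing, (S7) implies $h\ge h(\lambda-d)$. If $h(\lambda+d)\le\bar h$, it also implies $h\le h(\lambda+d)$. Otherwise,
$$h\le\overline H_1(\tau)\le(1+\rho)h(\lambda+d).$$
In either case, (S1) gives $|\mathcal C|\le2Bd+\rho$, which is the stated bound.

*Part (c).* There is nothing to prove if $\lambda$ is an integer. Otherwise let $r=e^{B/2}$. Take the two values of $\kappa$ in the proof of Theorem 2(a) that attain the endpoints of $\mathcal S_r$.

For each, truncate the series $\Psi_r$ to $j\le M$, obtaining $\Psi_{r,M}$. Set $\Lambda=(\kappa\Psi_{r,M})^{-1}\circ H_0$, and keep $W$ and $C$ as under $P_0$. The resulting frailty has all moments finite, since its Lévy measure has bounded support.

As $M\to\infty$, $\Psi_{r,M}$ and its derivative converge locally uniformly on $(0,\infty)$ to $\Psi_r$ and its derivative. The external hazards and survival functions therefore converge pointwise to those under $P_0$. By Scheffé's lemma, the observed laws converge in total variation at each fixed sample size.

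The two targets converge to the endpoints of $H_0(t)\mathcal S_r$. By (S1) and the strict inequality assumed for $P_0$, both truncated models satisfy the follow-up condition for large $M$.

The confidence set thus contains both targets with $P_0$-probability at least $1-2\alpha-o(1)$. For large $M$, their log ratio exceeds (5) by Theorem 2(c). Letting $M\to\infty$ completes the proof. ∎

## S2 Finite-Sample Bands

The following is a standard exponential-martingale construction. In external group $z$, let $Y(s)$ be the number at risk, $s_i$ the observed event times, and $N(s)$ the number of events by time $s$. Fix $\gamma>0$ in advance and put $\ell=\log(8/\alpha)$. If $Y(\tau)>\gamma$, set
$$\underline H_z(s)=\frac1\gamma\left[\sum_{s_i\le s}\log\left\{1+\frac{\gamma}{Y(s_i)}\right\}-\ell\right]_+,\qquad\overline H_z(s)=\frac1\gamma\left[\ell-\sum_{s_i\le s}\log\left\{1-\frac{\gamma}{Y(s_i)}\right\}\right].$$
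Otherwise use the trivial band $[0,\infty]$.

Under Assumption 4, $N-\int Y\,dH_z$ is a martingale. The two processes
$$\prod_{s_i\le s}\left[1\pm\frac{\gamma I\{Y(s_i)>\gamma\}}{Y(s_i)}\right]\exp\left\{\mp\gamma\int_0^sI(Y>\gamma)\,dH_z\right\}$$
are stochastic exponentials of integrals with respect to it. They are therefore nonnegative supermartingales starting at one.

By Ville's (1939) inequality, each ever reaches $e^\ell$ with probability at most $\alpha/8$. If neither does, the band covers $H_z$ on all of $[0,\tau]$. The two bands together thus fail with probability at most $\alpha/2$.

Next take Clopper–Pearson intervals of level $1-\alpha/6$ for $\mu_0$, $\mu_1$ and $\mu_*$. Let $\underline\lambda$ and $\overline\lambda$ be the infimum and supremum of $\lambda$ over their product. Then $P(\mathcal E)\ge1-\alpha$.

When $Y(\tau)\ge2\gamma$, the band width is at most
$$\frac{2\ell}{\gamma}+\frac{2\gamma N(\tau)}{Y(\tau)^2}.$$
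Suppose the three group sizes are of order $n$, the probabilities of remaining at risk at $\tau$ are bounded away from zero, and $n\bar h\to\infty$. Then $Y(\tau)$ is of order $n$ and $N(\tau)=O_p(n\bar h)$. Choosing $\gamma$ of order $(n/\bar h)^{1/2}$ gives $\rho=O_p\{(n\bar h)^{-1/2}\}$. This choice needs only the order of the anticipated incidence, and a poor choice does not affect coverage.

Finally, if the $\mu_g$ and $|\log(\mu_1/\mu_0)|$ are bounded away from zero, then $\lambda$ is a Lipschitz function of the three means near their true values. In that case $w=O_p(n^{-1/2})$.
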